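# Exact Convex Clustering of Overdispersed Count Data via Hidden Concavity of the Dirichlet-Multinomial Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Dirichlet-multinomial and negative binomial distributions are the standard models for overdispersed counts. Their log-likelihoods are not concave in the usual parameters, so convex methods either fix the dispersion or approximate the model. We show that an explicit change of coordinates removes this obstacle. The negative binomial log-likelihood becomes jointly concave on its entire parameter space. The Dirichlet-multinomial log-likelihood with total count $N$ becomes jointly concave, for every observation and in every dimension, wherever the precision exceeds a threshold $a_N\sim\frac12\log N$. The threshold is sharp for these coordinates up to an additive $1+o(1)$, and no other rescaling of the proportions works. As a result, network fusion with the exact Dirichlet-multinomial likelihood has a convex formulation, whereas we prove that the existing formulation is NP-hard. On well-connected networks, the convex estimator recovers the clusters exactly, even if they differ only in dispersion.

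*Keywords:* Convex clustering; Dirichlet-multinomial distribution; Hidden convexity; Negative binomial distribution; NP-hardness; Overdispersion

## 1 Introduction

Word counts and microbial abundances usually vary more than multinomial or Poisson sampling allows. The customary remedies are the Dirichlet-multinomial (DM) distribution (Mosimann, 1962) and the negative binomial distribution. Both add a dispersion parameter, and both lose the concavity of the log-likelihood in doing so. This matters most when each sample has its own parameter, as in convex clustering (Hocking et al., 2011) and the network Lasso (Hallac, Leskovec, and Boyd, 2015), whose algorithms and guarantees rest on a convex loss.

Zhao, Zhang, and Lin (2023) met this difficulty in Dirichlet-multinomial network fusion (DMNet), which combines the DM likelihood with a group fusion penalty over a network. To obtain convex problems, they replaced the DM distribution by two exponential family approximations. The first, DM+, is due to Elkan (2006) and retains only the total and the pattern of nonzero counts. The second, DM++, is a multinomial model, from which the dispersion cannot be identified. Their error bounds concern the latter. The question remains whether any approximation is needed.

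Classical results on the shape of these likelihoods are one-dimensional. Levin and Reeds (1977) proved a conjecture of Good on the unimodality of the DM likelihood in the precision when the proportions are fixed. They also treated the negative binomial likelihood, for which see also Aragón, Eberly, and Eberly (1992). With the precision fixed, the DM log-likelihood is plainly concave in the proportions. Joint estimation relies on local ascent (Minka, 2000; Zhou and Lange, 2010; Sklar, 2014). Unimodality would not suffice for fusion, since it is not preserved under addition of a convex penalty. What is needed is a reparametrization like that of Olsen (1978) for the Tobit model, which makes the contribution of every observation concave. We know of none for the DM or negative binomial model.

In this article we give such a reparametrization. The new parameter is the gradient of the log-normalizer of Elkan's approximation, so the approximation supplies the coordinates in which the exact likelihood is concave. For the negative binomial model, concavity holds without restriction. For the DM model, it holds outside a region of extreme overdispersion: a precision of 2 suffices for 100 counts, and a precision of 6 for a million. We also show that the choice of coordinates decides whether network fusion is tractable.

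Section 2 states the concavity theorems and the resulting convex method. Section 3 compares its complexity with that of DMNet, and Section 4 gives a recovery guarantee. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Model and Methodology

### 2.1 Dirichlet-Multinomial Model and DMNet

Let $p\ge2$ and $N\ge2$, and write $v^+$ for the sum of the entries of a vector $\mathbf v$. The DM distribution with parameter $\boldsymbol\alpha\in(0,\infty)^p$ assigns to a count vector $\mathbf y$ with $y^+=N$ the probability

$$
f(\mathbf y;\boldsymbol\alpha)=\frac{N!}{\prod_j y_j!}\,\frac{\prod_{j=1}^p\prod_{k=0}^{y_j-1}(\alpha_j+k)}{\prod_{k=0}^{N-1}(\alpha^++k)}. \tag{1}
$$

We call $\alpha^+$ the precision and $\boldsymbol\pi=\boldsymbol\alpha/\alpha^+$ the proportions. Suppose that samples $\mathbf y_1,\dots,\mathbf y_n$ sit on the nodes of a network with edge set $E$ and weights $w_{ij}>0$. Up to scaling, DMNet is the problem

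$$
\min_{\boldsymbol\theta_1,\dots,\boldsymbol\theta_n\in\mathbb R^p}\Big\{-\sum_{i=1}^n\log f(\mathbf y_i;e^{\boldsymbol\theta_i})+\lambda\sum_{(i,j)\in E}w_{ij}\|\boldsymbol\theta_i-\boldsymbol\theta_j\|_2\Big\}. \tag{2}
$$

Except in Section 2.3, all samples have the same total $N$.

### 2.2 The Concave Reparametrization

For $a>0$, define

$$
M_r(a)=\sum_{k=0}^{N-1}\Big(\frac a{a+k}\Big)^r,\qquad r=1,2,\dots.
$$

Our new parameter is

$$
\boldsymbol\eta=M_1(\alpha^+)\,\boldsymbol\pi=\{\Psi(\alpha^++N)-\Psi(\alpha^+)\}\,\boldsymbol\alpha, \tag{3}
$$

where $\Psi$ is the digamma function. The function $M_1$ increases from 1 to $N$ with positive derivative, so (3) is a diffeomorphism onto $\{\boldsymbol\eta>\mathbf 0:1<\eta^+<N\}$. We write $L(\mathbf y;\boldsymbol\eta)=-\log f(\mathbf y;\boldsymbol\alpha)$.

The parameter has a familiar meaning. In the urn scheme of Blackwell and MacQueen (1973), each draw either copies an earlier draw or is made afresh from $\boldsymbol\pi$. Then $\eta_j$ is the expected number of fresh draws of category $j$. Also, $\boldsymbol\eta$ is the gradient in $\log\boldsymbol\alpha$ of $\log\Gamma(\alpha^++N)-\log\Gamma(\alpha^+)$, the log-normalizer used in DM+.

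We show in Lemma 4 that $M_2/M_1$ has a unique minimizer $a_N$, and that

$$
a\ge a_N\quad\Longleftrightarrow\quad M_1(a)\{2M_3(a)-M_2(a)\}\le M_2(a)^2. \tag{4}
$$

Define the polytope

$$
\mathcal H_N=\{\boldsymbol\eta\ge\mathbf 0:M_1(a_N)\le\eta^+\le N\}.
$$

Written in terms of $\boldsymbol\pi$ and $1/\alpha^+$, the probability (1) extends continuously to $\mathcal H_N$. So does $L$, with values in $[0,\infty]$. The face $\eta^+=N$ is the multinomial model. Let $\mathbf y^0=(N,0,\dots,0)^T$. Our main result is the following.

**Theorem 1.** *(a) For every $\mathbf y$ with total $N$, the loss $L(\mathbf y;\cdot)$ is convex on $\mathcal H_N$. If $N=2$, it is convex on the whole parameter space.*

*(b) As $N\to\infty$,*

$$
a_N=\frac12\log\frac{2N}{\log N}-\frac13+o(1).
$$

*For every $c>1$ and all large $N$, the Hessian of $L(\mathbf y^0;\cdot)$ has a negative eigenvalue at some point with $\alpha^+=a_N-c$.*

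*(c) Let $\sigma$ be a positive $C^2$ function with nonvanishing derivative on an open interval $J\subset(0,\infty)$. If $-\log f(\mathbf y^0;\boldsymbol\alpha)$ is a convex function of $\sigma(\alpha^+)\boldsymbol\pi$ on $\{\alpha^+\in J\}$, then $\sigma$ is a constant multiple of $M_1$.*

The threshold does not depend on $p$ or on the data, and it is small. Evaluating (4) gives $a_N<2$, $4$, and $6$ for $N=10^2$, $10^4$, and $10^6$, respectively. By comparison, the simulations of Zhao, Zhang, and Lin (2023) have $N\approx100$ and $\alpha^+=100.5$.

Theorem 1 shows that

$$
\min_{\boldsymbol\eta_1,\dots,\boldsymbol\eta_n\in\mathcal H_N}\Big\{\sum_{i=1}^nL(\mathbf y_i;\boldsymbol\eta_i)+\lambda\sum_{(i,j)\in E}w_{ij}\|\boldsymbol\eta_i-\boldsymbol\eta_j\|_2\Big\} \tag{5}
$$

is a convex problem. It uses the same likelihood as (2). It also has the same notion of a cluster, since $\boldsymbol\eta_i=\boldsymbol\eta_j$ means $\boldsymbol\alpha_i=\boldsymbol\alpha_j$. A solution exists by compactness.

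### 2.3 The Negative Binomial Model and Unequal Totals

For $r>0$ and $0<q<1$, the negative binomial probabilities are

$$
f^{NB}(y;r,q)=\frac{\Gamma(r+y)}{y!\,\Gamma(r)}(1-q)^rq^y,\qquad y=0,1,\dots.
$$

Let $b$ be the negative log-probability of zero, and let $s$ be the ratio of $b$ to the mean:

$$
b=-r\log(1-q),\qquad s=-\frac{(1-q)\log(1-q)}q.
$$

This maps the parameter space bijectively onto $(0,\infty)\times(0,1)$.

**Theorem 2.** *For every $y$, the function $\log f^{NB}(y;r,q)$ is jointly concave in $(b,s)$ on $(0,\infty)\times(0,1)$.*

By Theorem 1(c), no single rescaling of the proportions serves two different totals. Two exact convex formulations are nevertheless available when the totals $N_i$ vary.

The first treats the totals as random. Let the $y_{ij}$ be independent and negative binomial with parameters $(\alpha_{ij},q_i)$, so that $\mathbf y_i$ given $N_i$ is DM with parameter $\boldsymbol\alpha_i$. By Theorem 2, the joint log-likelihood of $\mathbf y_i$ is concave in $(b_{i1},\dots,b_{ip},s_i)$. Fusing these vectors is a convex problem with no restriction on the precision.

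The second conditions on the totals. Define $\boldsymbol\eta_i\in\mathcal H_{N_i}$ by (3) with $N=N_i$, and fuse the vectors $\boldsymbol\eta_i/N_i$. This problem is convex by Theorem 1. Samples in a cluster then share their proportions and their expected fraction of fresh draws, while their precisions depend on their totals.

## 3 Optimization

The ADMM algorithm of Hallac, Leskovec, and Boyd (2015) applies to (5), and each node update is a strongly convex problem. Recovering $\boldsymbol\alpha$ from $\boldsymbol\eta$ requires only the solution of the monotone scalar equation $M_1(\alpha^+)=\eta^+$. With $m_j=\sum_{k<y_j}\alpha_j/(\alpha_j+k)$ and $M_r=M_r(\alpha^+)$, the gradient is

$$
\frac{\partial L}{\partial\eta_j}=1-\frac{m_j}{\eta_j}+\frac{M_2\,(M_1-m^+)}{M_1(M_1-M_2)}.
$$

One might hope that a better algorithm could solve (2) directly. The next result rules this out in the worst case, unless P = NP.

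**Theorem 3.** *Fix $p\ge2$ and $N\ge2$. Let the input consist of the counts and a network with rational $\lambda w_{ij}$.*

*(a) Problem (5) can be solved to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

*(b) It is NP-hard to compute the optimal value of (2) to additive error $1/4$. This remains true under the constraints $\alpha_i^+\ge a_N$.*

The two problems have the same loss. The hardness of (2) comes from measuring distances in coordinates in which that loss is not convex.

## 4 Theory

We now show that (5) recovers the clusters with $N$ held fixed. Write $w(S,S')$ for the total weight of the edges between two sets of nodes.

**Condition 1.** *The nodes are partitioned into clusters $C_1,\dots,C_K$ of sizes $n_k$. The samples are independent, and those in $C_k$ are DM with parameter $\boldsymbol\eta^{(k)}$. These parameters are distinct interior points of $\mathcal H_N$.*

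**Condition 2.** *There is $\phi>0$ such that $w(S,C_k\setminus S)\ge\phi\min(|S|,|C_k\setminus S|)$ for all $k$ and $S\subset C_k$.*

Let $\delta_i$ be the total weight of the edges from node $i$ to other clusters. Let $\delta=\max_i\delta_i$, and let $\bar\delta_k$ be the average of $\delta_i$ over $C_k$. Denote by $\widetilde{\boldsymbol\eta}^{(k)}$ the oracle maximum likelihood estimator over $\mathcal H_N$ computed from $C_k$.

**Theorem 4.** *Under Conditions 1 and 2, there are constants $c,C>0$, depending only on $N$, $p$, and the true parameters, with the following property. If $\lambda\phi\ge C$ and $\lambda\delta\le c$, then with probability at least $1-C\exp(-c\min_kn_k)$, problem (5) has a unique solution $\widehat{\boldsymbol\eta}$, its clusters are exactly $C_1,\dots,C_K$, and*

$$
\|\widehat{\boldsymbol\eta}_i-\widetilde{\boldsymbol\eta}^{(k)}\|_2\le C\lambda\bar\delta_k\qquad\text{for all }k\text{ and }i\in C_k.
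$$

A suitable $\lambda$ exists once $\delta/\phi$ is below a constant. If also $\lambda\bar\delta_k=o(n_k^{-1/2})$, the estimator has the limiting distribution of the oracle, for both the proportions and the precision. The theorem covers clusters with equal proportions and different precisions, which have the same DM++ parameter.

The proof is a primal-dual witness argument of the kind used by Jung, Tran, and Mara (2018) and Sun, Toh, and Yuan (2021). The new ingredient is Theorem 1, which turns the witness into a certificate of global optimality.

## 5 Discussion

Estimating overdispersion by exact likelihood is compatible with convexity. Since Theorems 1 and 2 hold for each observation, they apply beyond clustering. Any linear model for the new parameters, with convex penalties and constraints, gives a convex problem on the stated domains. Any log-concave prior on those domains gives a log-concave posterior.

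Two limitations remain. For $N\ge3$, we do not know whether coordinates of a different form can cover all precisions. In addition, the constants in Theorem 4 are not uniform in $p$, and we have not compared (2) and (5) empirically.

## A Proofs

### A.1 Proof of Theorem 1

Write $x_k=x_k(a)=a/(a+k)$ and $S_r(a,m)=\sum_{k=0}^{m-1}x_k^r$, so that $M_r=S_r(a,N)$. Define

$$
W_r=M_r-M_{r+1}=\sum_{k=0}^{N-1}x_k^r(1-x_k),\qquad\gamma=\frac{M_2}{M_1},\qquad\beta=\frac{2W_2}{W_1}.
$$

The operator $D=a\,d/da$ satisfies $Dx_k=x_k(1-x_k)$. Hence $DM_r=rW_r$ and

$$
D\gamma=(\beta-\gamma)(1-\gamma),\qquad D\beta=\beta\Big(1+\beta-\frac{3W_3}{W_2}\Big). \tag{6}
$$

Define $g$ on $(1,N)$ by $g(M_1(a))=M_1(a)^2/M_2(a)$, and extend it continuously by $g(1)=1$ and $g(N)=N$. At $\tau=M_1(a)$ we have $dM_2/dM_1=\beta$, so the slope and intercept of the tangent to $g$ are

$$
g'(\tau)=\frac{2\gamma-\beta}{\gamma^2},\qquad I(\tau):=g(\tau)-\tau g'(\tau)=\frac{M_1(\beta-\gamma)}{\gamma^2}. \tag{7}
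$$

Lemmas 1 and 2 reduce convexity of the loss to the statement that this tangent lies above the whole graph of $g$. Lemmas 3 and 4 prove that statement for $a\ge a_N$.

**Lemma 1.** *Let $\boldsymbol\eta$ move along a line at constant speed, and let dots denote derivatives along it. Put $u_j=\dot\alpha_j/\alpha_j$, $z=\dot\alpha^+/\alpha^+$, and $S_{rj}=S_r(\alpha_j,y_j)$. Let $\Lambda$ be the tangent line to $g$ at $\eta^+$, and evaluate $\gamma$ at $\alpha^+$. Then*

$$
\ddot L=\sum_{j:y_j\ge1}S_{2j}\Big(u_j-\gamma z\frac{S_{1j}}{S_{2j}}\Big)^2+\gamma^2z^2\sum_{j:y_j\ge1}\frac{y_j}N\Big\{\Lambda\Big(\frac{NS_{1j}}{y_j}\Big)-\frac{NS_{1j}^2}{y_jS_{2j}}\Big\}. \tag{8}
$$

*Proof.* Put $A=\alpha^+$ and $h=M_1(A)/A$, so that $\eta_j=\alpha_jh$ and $\dot h/h=-\gamma z$. The identities $\ddot\eta_j=0$ and $\ddot\eta^+=0$ give

$$
\ddot\alpha_j/\alpha_j=2\gamma zu_j-\ddot h/h,\qquad\ddot A/A=2\gamma z^2-\ddot h/h.
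$$

We also have $\eta^+=M_1(A)$, $AM_1'=W_1$, and $A^2M_1''=-2W_2$. Thus $\ddot\eta^+=0$ implies $\ddot A/A=\beta z^2$, and so

$$
\ddot\alpha_j/\alpha_j=2\gamma zu_j-(2\gamma-\beta)z^2.
$$

The second derivative of $\sum_{k<m}\log(a+k)$ along any path is $S_1\ddot a/a-S_2(\dot a/a)^2$. Applying this to (1) yields

$$
\ddot L=(\beta M_1-M_2)z^2+\sum_{j:y_j\ge1}\{S_{2j}u_j^2-2\gamma zu_jS_{1j}+(2\gamma-\beta)z^2S_{1j}\}.
$$

By (7), $\beta M_1-M_2=\gamma^2I$ and $2\gamma-\beta=\gamma^2g'$. Completing the squares and using $\sum_jy_j/N=1$ gives (8). ∎

**Lemma 2.** *For $1\le m\le N$ and $a>0$, the number $\tau=NS_1(a,m)/m$ lies in $(1,N]$, and*

$$
\frac{NS_1(a,m)^2}{mS_2(a,m)}\le g(\tau).
$$

*Proof.* For $m=1$, both sides equal $N$. Let $m\ge2$. Since $S_1(a,m)/m\in(1/m,1)$, there is $b>0$ with $S_1(b,m+1)/(m+1)=S_1(a,m)/m$. We claim that

$$
\frac{S_2(b,m+1)}{m+1}\le\frac{S_2(a,m)}m. \tag{9}
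$$

Iterating up to length $N$ then produces $a'$ with $M_1(a')=\tau$ and $M_2(a')\le NS_2(a,m)/m$, which proves the lemma.

To prove (9), we use an averaging step familiar from inequalities for Riemann sums (Bennett and Jameson, 2000). With $x_k=x_k(a)$, put $\bar x_0=1$ and

$$
\bar x_k=\frac{kx_{k-1}+(m-k)x_k}m,\qquad1\le k\le m.
$$

This sequence is nonincreasing. Each of $x_0,\dots,x_{m-1}$ receives total weight $(m+1)/m$. Hence the $\bar x_k$ have mean $S_1(a,m)/m$ and, by Jensen's inequality, mean square at most $S_2(a,m)/m$.

The differences $e_k=\bar x_k-x_k(b)$ sum to zero, and $e_0=0$. For $k\ge1$,

$$
\frac{e_k}{x_k}=\frac k{m(a+k-1)}-\frac{k(b-a)}{a(b+k)}.
$$

These are not all positive, so $b>a$. The sign of $e_k$ is that of $(b+k)/(a+k-1)-m(b-a)/a$, which therefore decreases in $k$. It follows that all partial sums of the $e_k$ are nonnegative. Summation by parts gives

$$
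\sum_k\{\bar x_k^2-x_k(b)^2\}=\sum_ke_k\{\bar x_k+x_k(b)\}\ge0,
$$

and (9) follows. ∎

**Lemma 3.** *Let $\mu=1/\gamma$, $\nu=2/\beta$, and $\epsilon=a/(a+N-1/2)$. For all $a>0$,*

$$
\text{(i) }\nu\ge\mu,\qquad\text{(ii) }\frac1\epsilon\ge\frac{3\nu-1}2,\qquad\text{(iii) }\nu\ge2\mu-2,
$$

$$
\text{(iv) }\frac1\epsilon>\mu^2,\qquad\text{(v) }\frac{3W_3}{W_2}\le1+2\epsilon.
$$

*Proof.* (i) The numbers $\mu$ and $\nu$ are the means of $1/x_k=1+k/a$ under the weights $x_k^2$ and $x_k^2(1-x_k)$. Since $1-x_k$ increases in $k$, Chebyshev's sum inequality gives $\nu\ge\mu$.

(ii) The weights for $\nu$ are proportional to $k/(a+k)^3$. Dropping the decreasing factor $(a+k)^{-3}$ increases the mean. Hence

$$
\nu\le1+\frac{\sum_{k<N}k^2}{a\sum_{k<N}k}=1+\frac{2N-1}{3a},
$$

which is (ii).

(iii) Since $\nu=W_1/W_2$ and $\mu-1=W_1/M_2$, the claim is that $\sum_{k<N}x_k^2(2x_k-1)\ge0$. The terms are first nonnegative and then negative, so it suffices to treat the infinite sum. The trapezoidal rule gives $\sum_{k\ge0}x_k^3\ge(a+1)/2$, and integral comparison gives $\sum_{k\ge0}x_k^2\le a+1$.

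(iv) Put $b=a+N-1/2$ and $\zeta=1/(2a)$. The midpoint and trapezoidal rules for convex functions give

$$
\sum_{k<N}\frac1{a+k}\le\log\frac ba+2\zeta-\log(1+\zeta),\qquad\sum_{k<N}\frac1{(a+k)^2}\ge\frac1a-\frac1b+\frac1{2a^2}.
$$

Now $\log(b/a)<(b-a)/\sqrt{ab}$, and

$$
2\zeta-\log(1+\zeta)\le\zeta\frac{1+2\zeta}{1+\zeta}\le\zeta\sqrt{1+2\zeta}\le\zeta\sqrt{b/a}.
$$

The first sum is therefore less than $\sqrt{ab}$ times the second. This says that $\mu<\sqrt{b/a}$.

(v) Put $r_k=k/(a+k)^3$, $d_t=t/(a+t)$, and

$$
E_m=\sum_{k=1}^mr_k(3d_k-2d_{m+1/2}).
$$

We have $a^2E_{N-1}=(1+2\epsilon)W_2-3W_3$ and $E_0=0$, so it suffices to show that $E_m$ increases. Let $m\ge1$ and $u=a+m$. Since $1-(a+k)^{-2}\le1-1/(4u^2)$ for $k<m$, telescoping gives

$$
\sum_{k=1}^{m-1}r_k\le\Big(1-\frac1{4u^2}\Big)\sum_{k=1}^{m-1}\frac k{(a+k-1)(a+k)(a+k+1)}=\frac{u^2-1/4}{u^2}\cdot\frac{m(m-1)}{2au(u-1)}.
$$

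Consequently,

$$
\begin{aligned}
E_m-E_{m-1}&=\frac{m\{(m-1)u+3m/2\}}{u^4(u+1/2)}-\frac{2a}{u^2-1/4}\sum_{k=1}^{m-1}r_k\\
&\ge\frac{m\{(m-1)u+3m/2\}}{u^4(u+1/2)}-\frac{m(m-1)}{u^3(u-1)}=\frac{3am}{2u^4(u+1/2)(u-1)}>0.\qquad∎
\end{aligned}
$$

**Lemma 4.** *The function $\gamma$ has a unique minimizer $a_N$, and (4) holds. If $A\ge a_N$, the tangent to $g$ at $M_1(A)$ lies on or above $g$ throughout $[1,N]$.*

*Proof.* We first show that

$$
\beta\ge\gamma\quad\Longrightarrow\quad g''<0. \tag{10}
$$

By (6), (7), and Lemma 3(v),

$$
-\gamma^2W_1g''=D\beta-\frac{2(\beta-\gamma)^2(1-\gamma)}\gamma\ge\frac{\beta^2}2Q,\qquad Q=2-2\epsilon\nu-(\mu-1)\Big(2-\frac\nu\mu\Big)^2.
$$

Here $\mu>1$, and the hypothesis of (10) is $\nu\le2\mu$. Let $\Phi(\mu,\nu)$ denote $Q$ with $\epsilon$ replaced by $\mu^{-2}$. It is concave in $\nu$, and $Q>\Phi(\mu,\nu)$ by Lemma 3(iv).

Suppose that $\mu\ge2$. Then $\nu\in[2\mu-2,2\mu]$ by Lemma 3(iii). The values of $\Phi$ at these endpoints are $2(\mu-2)^2/\mu^2$ and $2-4/\mu$. Both are nonnegative, so $Q>0$.

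Suppose that $\mu<2$. Put $\nu_0(t)=(2t^2+1)/3$ and $P(t)=6t-3\nu_0(t)=7/2-2(t-3/2)^2$. Then

$$
\Phi(t,\nu_0(t))=\frac{t-1}{9t^2}\{6(t+1)-P(t)^2\}>0\qquad\text{whenever }t>1\text{ and }P(t)\ge0. \tag{11}
$$

Indeed, $P^2\le12.25<6(t+1)$ if $t\ge1.1$, and $P^2\le3.18^2<12$ otherwise. There are two subcases.

- If $\nu\le\nu_0(\mu)$, then $\nu\in[\mu,\nu_0(\mu)]$ by Lemma 3(i). At the left endpoint, $\Phi(\mu,\mu)=(\mu-1)(2-\mu)/\mu>0$. At the right endpoint, (11) applies because $P(\mu)\ge3$. Thus $Q>0$.
- Otherwise, $\nu=\nu_0(t)$ for some $t>\mu$, and $P(t)>0$ because $\nu\le2\mu<2t$. Lemma 3(ii) says that $\epsilon\le t^{-2}$. Since $0\le2-\nu/\mu\le2-\nu/t$, we get $Q\ge\Phi(t,\nu)>0$ by (11).

This proves (10). Since $I'(\tau)=-\tau g''(\tau)$, it follows from (7) that $I'>0$ wherever $I\ge0$. Moreover, $(\beta,\gamma)\to(0,1)$ as $a\to0$, and $(\beta,\gamma)\to(2,1)$ as $a\to\infty$. Hence $I$ has a single zero, which we write as $M_1(a_N)$. It is negative before this zero and increasing after it.

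By (6), $a_N$ is the unique minimizer of $\gamma$. The criterion (4) follows from

$$
\beta-\gamma=\frac{M_2^2-M_1(2M_3-M_2)}{W_1M_1}. \tag{12}
$$

Finally, let $\tau_0=M_1(A)$ with $A\ge a_N$. The derivative

$$
\frac d{d\tau}\,\frac{g(\tau)-I(\tau_0)}\tau=\frac{I(\tau_0)-I(\tau)}{\tau^2}
$$

is positive for $\tau<\tau_0$ and negative for $\tau>\tau_0$. The quotient is therefore largest at $\tau_0$, where it equals $g'(\tau_0)$. This gives $g(\tau)\le I(\tau_0)+g'(\tau_0)\tau$. ∎

*Proof of Theorem 1.* (a) By Lemma 2, each expression in braces in (8) is at least $\Lambda(\tau)-g(\tau)$ for some $\tau\in(1,N]$. By Lemma 4, this is nonnegative when $\alpha^+\ge a_N$. Thus $L$ is convex in the interior of $\mathcal H_N$, and on all of $\mathcal H_N$ by continuity. If $N=2$, then $g(1+x)=1+2x/(1+x^2)$ is concave for $0\le x\le1$, so every tangent lies above $g$.

(b) Let $a=\frac12\log(2N/\log N)+t$ with $t$ bounded. The Euler–Maclaurin formula gives, uniformly in $t$,

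$$
M_1=a\{2a-2t+o(1)\},\qquad M_2=a+\frac12+\frac1{6a}+O(a^{-3}),\qquad M_3=\frac a2+\frac12+\frac1{4a}+O(a^{-3}).
$$

The numerator in (12) is therefore $a\{t+1/3+o(1)\}$, which locates $a_N$. By (7) and (12), the tangent at $M_1(a)$ satisfies

$$
\gamma\Lambda(1)=1+(M_1-1)\frac{\beta-\gamma}\gamma=t+\frac43+o(1).
$$

Thus $\Lambda(1)<0<g(1)$ when $\alpha^+=a_N-c$, $c>1$, and $N$ is large.

For $\mathbf y^0$, the second sum in (8) is $(\Lambda-g)(M_1(\alpha_1))$, which is negative for small $\alpha_1$. Since $p\ge2$, we may choose the direction so that $z=1$ and the square in (8) vanishes. Then $\ddot L<0$.

(c) The quantities $s=\sigma(\alpha^+)$ and $v=s(1-\pi_1)$ are linear in the proposed coordinates. The loss depends only on them, and equals

$$
\ell(v,s)=-\sum_{k<N}\log\{1-vx_k(\alpha^+)/s\}.
$$

If the loss is convex, then so are $\ell$ and the limit

$$
\lim_{t\downarrow0}\ell(tv,s)/t=v\,\kappa(s),\qquad\kappa(s)=M_1(\alpha^+)/s.
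$$

The Hessian of this limit has determinant $-\kappa'(s)^2$. Hence $\kappa$ is constant. ∎

### A.2 Proof of Theorem 2

Take $p=2$ and $\boldsymbol\eta=(b,Ns-b)^T$, which is linear in $(b,s)$, and let $N\to\infty$. For $\kappa>0$ we have $M_1(\kappa N)/N\to\kappa\log(1+1/\kappa)$. This limit is strictly increasing in $\kappa$ and equals $s$ at $\kappa=(1-q)/q$. Therefore

$$
\alpha^+/N\to(1-q)/q,\qquad\alpha_1=b\alpha^+/(Ns)\to r.
$$

Since $a_N=o(N)$, we have $\boldsymbol\eta\in\mathcal H_N$ for large $N$. By Stirling's formula,

$$
f((y,N-y);\boldsymbol\alpha)=\frac{\Gamma(\alpha_1+y)}{y!\,\Gamma(\alpha_1)}\,\frac{N!}{(N-y)!}\,\frac{\Gamma(\alpha^+)}{\Gamma(\alpha^+-\alpha_1)}\,\frac{\Gamma(\alpha^++N-\alpha_1-y)}{\Gamma(\alpha^++N)}\to f^{NB}(y;r,q).
$$

For any two values of $(b,s)$, the concavity inequality of Theorem 1(a) holds for large $N$ and passes to the limit. ∎

### A.3 Proof of Theorem 3

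The following fact is used here and in Section A.4. Let $P_{\boldsymbol\alpha}$ be the vector of probabilities (1). The moment formulas

$$
Ey_j=N\pi_j,\qquad Ey_1y_2=N(N-1)\pi_1\pi_2\frac{\alpha^+}{1+\alpha^+} \tag{13}
$$

give a smooth left inverse of $\boldsymbol\alpha\mapsto P_{\boldsymbol\alpha}$, defined on an open set containing its image.

(a) The objective is nonnegative, and it is $O(n)$ when all nodes take one fixed interior value. By convexity, contracting the feasible set toward this point by a factor $1-t$ raises the minimum by $O(nt)$. Take $t$ to be a small multiple of $\varepsilon/n$.

On the set contracted by $1-t/2$, every proportion is at least a constant multiple of $t$, so each loss is $O(\log(1/t))$. By convexity, each loss has Lipschitz constant $O(t^{-1}\log(1/t))$ near the smaller set. Both $a_N$ and $1/\alpha^+$ can be computed by bisection, so the constraints and the objective can be evaluated to any precision in polynomial time. The ellipsoid method now applies (Grötschel, Lovász, and Schrijver, 1988, ch. 4).

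(b) We reduce from unweighted MAX-CUT, which is NP-hard (Garey, Johnson, and Stockmeyer, 1976). Subdividing every edge twice increases the maximum cut by twice the number of edges. We may therefore assume that the input graph $H$ comes with a proper 3-coloring $c_1,\dots,c_m$ of its $m$ vertices, and that $m$ is large. Set $\lambda=1$, and let $F$ be the objective in (2). All implied constants depend only on $p$ and $N$.

*Blocks and anchors.* Each loss is $2N$-Lipschitz in $\boldsymbol\theta$, since its partial derivatives are $\eta_j-S_{1j}$. Join a set of samples by a star with weights $2N$, and attach all other edges to the center. Moving the leaves to the value at the center does not increase $F$. Such a *block* thus acts as a single node carrying the sum of the losses.

Suppose that $\boldsymbol\alpha^\circ=e^{\boldsymbol\theta^\circ}$ is rational, and that $B$ is a multiple of the common denominator of $P_{\boldsymbol\alpha^\circ}$. An *anchor* at $\boldsymbol\theta^\circ$ is a block containing each $\mathbf y$ exactly $Bf(\mathbf y;\boldsymbol\alpha^\circ)$ times. Up to a known constant, which we subtract from $F$, its loss is $B\,\mathrm{KL}(P_{\boldsymbol\alpha^\circ}\|P_{\boldsymbol\alpha})$. By Pinsker's inequality and (13), $\|\boldsymbol\theta-\boldsymbol\theta^\circ\|_2=O(\sqrt{\mathrm{KL}})$ whenever this divergence is small.

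*Three chords.* Let $L_0(\boldsymbol\theta)$ be the loss of $\mathbf y^0$. Its second derivative in the direction $\mathbf 1$ is $W_1(\alpha^+)-W_1(\alpha_1)$. Since $W_1(a)\to0$ as $a\to\infty$, this is negative at some point with $\alpha_1=1$ and $\alpha^+>a_N$.

Take a short circular arc tangent to $\mathbf 1$ at that point, and choose points $\mathbf u_1,\mathbf v_1,\mathbf u_2,\mathbf v_2,\mathbf u_3,\mathbf v_3$ along it in this order. The chords $\boldsymbol\theta_c(x)=\mathbf u_c+x(\mathbf v_c-\mathbf u_c)$, $0\le x\le1$, lie in $\{\alpha^+>a_N\}$, and $L_0$ is strongly concave along each. Let $l_c$ be their lengths, and put $d_{cc'}(x,x')=\|\boldsymbol\theta_c(x)-\boldsymbol\theta_{c'}(x')\|_2$.

The diagonals of a convex quadrilateral are together longer than either pair of opposite sides. Hence, for $c\ne c'$,

$$
2J_{cc'}:=d_{cc'}(0,0)+d_{cc'}(1,1)-d_{cc'}(0,1)-d_{cc'}(1,0)>0.
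$$

These properties survive small perturbations, so we may assume that the six points have rational exponentials.

*Encoding the cut.* On $\{0,1\}^2$, the function $d_{cc'}/J_{cc'}$ is an affine function minus the indicator of $x\ne x'$. We can therefore choose $\kappa_i=O(m+m_0)$ so that

$$
R(\mathbf x)=\sum_{(i,j)\in H}\frac{d_{c_ic_j}(x_i,x_j)}{J_{c_ic_j}}+\sum_{i=1}^m\{m_0L_0(\boldsymbol\theta_{c_i}(x_i))+\kappa_ix_i\}
$$

equals $R(\mathbf 0)-\mathrm{cut}(\mathbf x)$ on $\{0,1\}^m$.

The excess of $L_0$ over its linear interpolant along a chord is at least a constant multiple of $x(1-x)$. With these excesses removed, $R$ is $O(m)$-Lipschitz in each coordinate, uniformly in $m_0$. Take $m_0$ to be a large constant multiple of $m$. Then rounding $\mathbf x\in[0,1]^m$ to a nearest binary vector does not increase $R$, so

$$
\min_{[0,1]^m}R=R(\mathbf 0)-\mathrm{maxcut}(H).
$$

*The instance.* Create anchors at the six points, with $B\asymp m^{25}$. Represent vertex $i$ by a block of $m_0$ copies of $\mathbf y^0$. Join it to the anchors at $\mathbf u_{c_i}$ and $\mathbf v_{c_i}$ with weights $m^7+\kappa_i/l_{c_i}$ and $m^7$, respectively. Give each edge of $H$ the weight $1/J_{c_ic_j}$.

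When the anchors are at their positions and the vertices are on their chords, $F=F_0+R(\mathbf x)$, where $F_0=m^7\sum_il_{c_i}$. Thus $\inf F\le F_0+\min R$, with or without the constraints.

Conversely, take any point with $F\le F_0+\min R=O(m^8)$. All terms of $F$ are nonnegative, so the anchors are within $O(m^{-17/2})$ of their positions. Moving them there raises $F$ by $O(m^{-1/2})$. Now put

$$
e_i=\|\boldsymbol\theta_i-\mathbf u_{c_i}\|_2+\|\boldsymbol\theta_i-\mathbf v_{c_i}\|_2-l_{c_i}\ge0.
$$

The two anchor edges of vertex $i$ cost at least $m^7l_{c_i}+m^7e_i/2-O(m)$. Since $R=O(m^2)$, we obtain $e_i=O(m^{-5})$, so $\boldsymbol\theta_i$ is within $O(m^{-5/2})$ of its chord. Projecting onto the chords removes the terms $m^7e_i$ and changes the other terms by $O(m^{-1/2})$ in total. Therefore

$$
\inf F=F_0+R(\mathbf 0)-\mathrm{maxcut}(H)+O(m^{-1/2}).
$$

Rounding the weights to rationals with relative error $m^{-9}$ changes the infimum by $O(1/m)$. The instance has polynomial size, and all constants are computable to the required precision. For large $m$, its optimal value to within $1/4$ determines the maximum cut. ∎

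### A.4 Proof of Theorem 4

By (13), the Fisher information at each $\boldsymbol\eta^{(k)}$ is positive definite. Choose $r,\kappa>0$ such that the closed balls $B_k$ of radius $3r$ about the $\boldsymbol\eta^{(k)}$ are disjoint and interior to $\mathcal H_N$, and the expected loss of cluster $k$ is $2\kappa$-strongly convex on $B_k$.

Let $\bar L_k$ be the average loss over $C_k$. The sample space is finite, so we may apply Hoeffding's inequality to the empirical frequencies. With the stated probability, every $\bar L_k$ is $\kappa$-strongly convex on $B_k$ and $\|\nabla\bar L_k(\boldsymbol\eta^{(k)})\|_2\le\kappa r/2$. Its minimizer over $B_k$ is then within $r$ of the center. By Theorem 1, this minimizer is $\widetilde{\boldsymbol\eta}^{(k)}$.

Let $(\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_K)$ minimize the reduced objective

$$
\sum_kn_k\bar L_k(\boldsymbol\zeta_k)+\lambda\sum_{k<l}w(C_k,C_l)\|\boldsymbol\zeta_k-\boldsymbol\zeta_l\|_2 \tag{14}
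$$

over $B_1\times\dots\times B_K$. Take $c\le\kappa r/2$. Comparison with the point at which $\boldsymbol\zeta_k$ is replaced by $\widetilde{\boldsymbol\eta}^{(k)}$ gives

$$
\|\boldsymbol\zeta_k-\widetilde{\boldsymbol\eta}^{(k)}\|_2\le2\lambda\bar\delta_k/\kappa\le r.
$$

The $\boldsymbol\zeta_k$ are thus distinct and interior to their balls. Set $\widehat{\boldsymbol\eta}_i=\boldsymbol\zeta_k$ for $i\in C_k$. By stationarity of (14), the vectors

$$
\mathbf e_i=\nabla L(\mathbf y_i;\widehat{\boldsymbol\eta}_i)+\lambda\sum_{j\notin C_k}w_{ij}\frac{\widehat{\boldsymbol\eta}_i-\widehat{\boldsymbol\eta}_j}{\|\widehat{\boldsymbol\eta}_i-\widehat{\boldsymbol\eta}_j\|_2},\qquad i\in C_k,
$$

sum to zero over each cluster. Their norms are bounded by a constant $C_0$. By Condition 2, each coordinate of $\sum_{i\in S}\mathbf e_i$ has absolute value at most $(C_0/\phi)\,w(S,C_k\setminus S)$ for all $S\subset C_k$.

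Apply the max-flow min-cut theorem to each coordinate. It gives vectors $\mathbf z_{ij}=-\mathbf z_{ji}$ on the set $E_0$ of within-cluster edges such that $\mathbf e_i=\sum_j\mathbf z_{ij}$ and $\|\mathbf z_{ij}\|_2\le\sqrt p\,C_0w_{ij}/\phi$. If $C>\sqrt p\,C_0$, then $\|\mathbf z_{ij}\|_2<\lambda w_{ij}$.

Let $F$ now be the objective in (5). By Theorem 1, every loss lies above its linearization at $\widehat{\boldsymbol\eta}$ throughout $\mathcal H_N$. The same holds for the between-cluster penalties. Hence, for every feasible $\boldsymbol\eta$,

$$
F(\boldsymbol\eta)-F(\widehat{\boldsymbol\eta})\ge\sum_{(i,j)\in E_0}(\lambda w_{ij}-\|\mathbf z_{ij}\|_2)\,\|\boldsymbol\eta_i-\boldsymbol\eta_j\|_2.
$$

Thus $\widehat{\boldsymbol\eta}$ is a global minimizer. The clusters are connected by Condition 2, so every minimizer is constant on them. Finally, (14) is convex on $\mathcal H_N^K$ and strongly convex near $(\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_K)$, so the minimizer is unique. ∎
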